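# On Learning to Schedule Without Memory in Pooled Parallel Server Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scheduling in discrete-time parallel server networks with linear holding costs. The arrival and service rates are unknown, and the scheduler has no memory: its decision is a fixed function of the current queue lengths. We construct one such function, depending only on the costs and the numbers of queues and servers, that is optimal in heavy traffic under complete resource pooling. For every service rate matrix, the ratio of its steady-state cost to the optimal cost with known rates tends to one as the arrival rates approach any pooled boundary point of the capacity region. The rule stores a hypothesis about the rates in its shortest queue and tests it as the queues move. Pooling cannot be dropped: we give two unpooled $2\times2$ systems such that every memoryless rule loses a constant factor in one of them.

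## 1. Introduction.

A parallel server system has $U$ queues and $K$ servers. In each slot, queue $i$ receives a job with probability $\lambda_i$. Server $j$, if assigned to that queue, completes a job with probability $\mu_{ij}$. Each job in queue $i$ costs $c_i$ per slot. The scheduler knows the costs but none of the rates.

Krishnasamy, Arapostathis, Johari and Shakkottai [10] showed that learning can be very cheap in this model. Their scheduler estimates $\mu$ and has bounded regret against the $c\mu$ rule, provided that this rule has light-tailed busy periods. They also showed that, with several servers, the $c\mu$ rule can be unstable inside the capacity region. This raises two questions. Can a learner match the *optimal* policy? How much must it remember in order to do so?

In heavy traffic with complete resource pooling, an optimal policy needs two facts about the rates. It must know which spanning tree of links wastes no capacity, and which queue holds work most cheaply. We show that both can be found with no estimates, sample counts, clock or randomization.

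1. **Optimality in pooled systems.** One deterministic map from queue lengths to schedules is asymptotically optimal for every $\mu$ and every pooled heavy-traffic limit (Theorem 4.1). The benchmark is the best policy that knows $(\lambda,\mu)$, and the leading constant is matched exactly.

2. **A lower bound without pooling.** For a pair of unpooled $2\times2$ systems, every memoryless rule loses a constant factor in one of the two. This holds even if the rule is randomized and knows $\lambda$ (Theorem 5.1).

The first result is about what is possible. Our rule idles servers on purpose, and its constants are far too large for practical use.

### 1.1. Related work.

Complete resource pooling is due to Harrison and López [8]. Bell and Williams [4] and Ata and Kumar [2] give asymptotically optimal policies for linear costs that are computed from the rates. The generalized $c\mu$ rule of Mandelbaum and Stolyar [11] treats strictly convex costs and needs $\mu$ but not $\lambda$. We borrow safety stocks from [4], and the steady-state drift argument from Eryilmaz and Srikant [5].

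Learning policies such as those of [1, 6, 10] keep statistics of past outcomes, and the robust policy of Pedarsani, Walrand and Zhong [14] keeps an allocation vector. The work closest to ours concerns rules that see only the queue lengths. Baharian and Tezcan [3] prove that longest-queue-first is throughput optimal when the links form a tree, and our rule runs a version of it on each candidate tree. Unlu [15] shows that essentially every rate-independent increasing switching curve is unstable in some stabilizable $2\times2$ system.

Three further ideas come from elsewhere: searching through a list of controllers [12], testing hypotheses with finite memory [9], and computing with queue lengths [7].

### 1.2. Organization of the paper.

Section 2 gives the model and Section 3 defines the rule. Sections 4 and 5 contain the two theorems. The technical proofs are in Appendices A–C.

## 2. Problem Setting.

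### 2.1. Parallel server system with linear costs.

Let $U\ge2$, $c\in(0,\infty)^U$, $\lambda\in(0,1)^U$ and $\mu\in[0,1)^{U\times K}$. In each slot, every server idles or works on one job, and no job receives two servers. Arrivals and service outcomes are independent Bernoulli variables. We write $Q(t)$ for the queue-length vector and $|q|=\sum_kq_k$.

A *Markov rule* chooses the schedule from $Q(t)$ alone. It is *stable* if the chain has a unique stationary law $\pi$, reaches its support from every state, and has $\mathbb E_\pi|Q|<\infty$. Its cost is then $J=\mathbb E_\pi[c\cdot Q]$. The benchmark is
$$J^*=\inf\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[c\cdot Q(t)],$$
where the infimum is over all nonanticipating policies, which may depend on $(\lambda,\mu)$.

An *allocation* is a matrix $\xi\ge0$ with $\sum_i\xi_{ij}\le1$. Its rates are $\nu_i(\xi)=\sum_j\mu_{ij}\xi_{ij}$. The capacity region $\mathscr C(\mu)$ consists of the $\lambda$ with $\lambda<\nu(\xi)$ for some $\xi$. A set $F$ of links is:

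- *underloaded* if $\lambda<\nu(\xi)$ for some $\xi$ supported on $F$;
- *overloaded* if $\lambda\le\nu(\xi)$ for no such $\xi$;
- *critical* otherwise.

### 2.2. Heavy traffic and resource pooling.

**Definition 2.1.** A point $\lambda^*\in(0,1)^U$ is *pooled* if there are a spanning tree $F^*$ of the queue–server graph, positive vectors $y,z$, and an allocation $\xi^*$ with support $F^*$, such that
$$\nu(\xi^*)=\lambda^*,\qquad \sum_i\xi^*_{ij}=1,\qquad y_i\mu_{ij}\le z_j,$$
with equality in the last relation exactly on $F^*$.

Multiplying by $y$ shows that an allocation with $\nu(\xi)\ge\lambda^*$ is supported on $F^*$, uses every server fully, and has $\nu(\xi)=\lambda^*$. On a tree these equations determine $\xi$, so $\xi=\xi^*$. Hence all other spanning trees are overloaded near $\lambda^*$. Perturbations of $\xi^*$ produce all nearby rates with $y\cdot\nu=\sum_jz_j$, so $F^*$ is underloaded for $\lambda\in\mathscr C(\mu)$ near $\lambda^*$.

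Define
$$W=y\cdot Q,\qquad \varepsilon=\sum_jz_j-y\cdot\lambda,\qquad \kappa=\min_k\frac{c_k}{y_k},$$
$$\sigma^2=\sum_iy_i^2\lambda_i^*(1-\lambda_i^*)+\sum_{i,j}\xi^*_{ij}\,y_i^2\mu_{ij}(1-\mu_{ij}).$$
A queue attaining $\kappa$ is *cheapest*. The *waste* of a schedule is $I=\sum_jz_j-\sum y_i\mu_{ij}\ge0$, where the second sum is over the links in use. The drift of $W$ is $I-\varepsilon$.

**Lemma 2.2.** *Let $\lambda\to\lambda^*$ within $\mathscr C(\mu)$, with $\lambda^*$ pooled. Uniformly over stationary laws of state and schedule with finite mean,*
$$\mathbb EI=\varepsilon,\qquad \varepsilon\,\mathbb EW=\sigma^2/2+\mathbb E[WI]+o(1).\tag{1}$$
*Consequently $\liminf\varepsilon J^*\ge\kappa\sigma^2/2$.*

*Proof.* The one-step increments of $W$ and $W^2$ are integrable, so stationarity gives them mean zero. This yields $\mathbb EI=\varepsilon$ and $\varepsilon\mathbb EW=\frac12\mathbb E(\Delta W)^2+\mathbb E[WI]$. The stationary link frequencies form an allocation with rates $\lambda$, so they tend to $\xi^*$. Since also $\mathbb E(I-\varepsilon)^2\to0$, we get $\mathbb E(\Delta W)^2\to\sigma^2$.

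For any policy of finite cost, the time-averaged laws of state and schedule are tight along a minimizing subsequence. A limit is stationary and, by Fatou's lemma, costs no more. Now use $c\cdot Q\ge\kappa W$. ∎

## 3. The Lane Rule.

### 3.1. Outline.

Call the shortest queue $s$ the *register*, with ties broken by label. Call $i=s+1\pmod U$ the *root*, and call the others *middle* queues.

The rule holds the register near one of several values, called *lanes*. Each lane names a spanning tree. The servers use only that tree and keep the non-root queues near small thresholds, so that the root carries almost all the work. As the root grows, the lane undergoes two kinds of test.

- A **trial** checks whether the root falls slightly before it grows by a large factor. An overloaded tree fails. Under $F^*$ the root is nearly a supermartingale and almost always passes.
- A **probe** moves some work from the root to another queue and checks whether $c\cdot Q$ falls. If it does, the root is not cheapest and the lane fails.

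A failure moves the register to an adjacent lane. Beyond the last lane, another queue is drained and becomes the register, which changes the root. All of this must be expressed as a fixed function of the state.

### 3.2. Levels and cells.

Let $F_1,\dots,F_m$ be the spanning trees, let $F_0=F_{m+1}=\varnothing$, and put $M=10(m+2)$.

**Periods.** *Period* $p\ge1$ consists of *levels* $2p$ and $2p+1$. Periods are grouped into consecutive *blocks* $\beta=1,2,\dots$, each with two parts.

- The first part has $MU$ periods with direction $d=+1$. Its $t$-th period is a trial period if $U$ divides $t$. Otherwise it is a probe period for queue $i+t\pmod U$.
- The second part has $M$ trial periods with direction $d=-1$.

The *target* of block $\beta$ is the queue $k(\beta)=\beta\pmod U$.

**Coordinates.** Put $\rho_1=10^{10}$ and $a_n=\rho_n^{3/4}$. Set $\rho_n=\rho_{n-1}+10a_{n-1}$ if $n$ is the odd level of a probe period, and $\rho_n=n\rho_{n-1}$ otherwise. Let $v(\cdot)$ be the piecewise linear function with
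$$v(\rho_n-3a_n)=n+\tfrac18,\qquad v(\rho_n+3a_n)=n+\tfrac78 .$$
A state has coordinates
$$r=\max\{q_i,\ |q|/\log|q|\},\qquad u=q_s/r^{0.4},\qquad v=v(r).$$
After a short start-up, $r$ will simply equal $q_i$.

**Cells.** Tile the $(u,v)$-plane by half-open diamonds $|u-\zeta|+|v-n|\le1$, indexed by the integer points $(\zeta,n)$ with $\zeta+n$ even. Let $e_1=2M+5$. Put $e_{p+1}=e_p-2d$ after a trial period, and $e_{p+1}=e_p$ after a probe period.

Lane $l\in\{0,\dots,m+1\}$ has label $F_l$ and owns four diamonds, or *cells*, in each period. Every cell has a down arrow and an up arrow, each pointing to a diagonal neighbour. With $e=e_p+4l$, they are as follows.

| Cell | Trial period | Probe period | Down arrow | Up arrow |
|---|---|---|---|---|
| $\mathsf A$ | $(e+d,2p)$ | $(e+1,2p)$ | $\mathsf C$ of period $p-1$ | $\mathsf T$ |
| $\mathsf B$ | $(e-d,2p)$ | $(e-1,2p)$ | $\mathsf C$ of period $p-1$ | $\mathsf C$ |
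| $\mathsf C$ | $(e-2d,2p+1)$ | $(e,2p+1)$ | $\mathsf B$ | $\mathsf A$ of period $p+1$ |
| $\mathsf T$ | $(e,2p+1)$ | $(e+2,2p+1)$ | $\mathsf B$ (trial), $\mathsf A$ (probe) | $(e+d,2p+2)$ |

The states with register $s$ that lie in cells form *strip* $s$. The cells at each level are contiguous, so all other states lie to the left or right of their strip.

Only the up arrow of a trial cell $\mathsf T$ changes lane. It leads to lane $l+d$. If that lane does not exist, the arrow is redirected to $(e-d,2p+2)$, with one exception. In each strip $s\ne k(\beta)$, the last such arrow of lane $m+1$ in the first part of block $\beta$ is left pointing out of the strip. We call it a *gate*.

The cells $\mathsf T$ of lanes $1,\dots,m$ in probe periods are *probes*. All other cells are *ordinary*.

### 3.3. The rule.

At level $n$, put $L=\rho_n^{0.01}$ and $H=\rho_n^{0.02}$. Each non-root queue has a deviation $x_k$ from a threshold, and $\|x\|$ denotes their maximum modulus. For middle queues, $x_k=q_k-\rho_n^{0.41}$. A non-root queue is *open* if $x_k>-L$.

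In a *tree step*, every queue has an index, and the root has index $0$. Each server selects its neighbour of largest index in the label of the lane, with ties broken in a fixed order. It serves that queue if the queue is open, and idles otherwise.

**Algorithm 1 (the lane rule).** If $|q|\le\rho_5$ or $r\le\rho_5$, all servers idle. Otherwise there are four cases. Servers in excess of the available jobs always idle.

1. **Ordinary cell $(\zeta,n)$.** Let $\chi=\pm1$ be the horizontal direction of the up arrow if $v\ge n$, and of the down arrow otherwise. Put
$$x_s=q_s-r^{0.4}\big(\zeta+\chi|v-n|/3\big).$$
   - If $x_s<-H$, all servers idle.
   - If $x_s>H$, all servers serve $s$.
   - Otherwise the state is *on the track*, and we take a tree step. The register has index $x_s$ and middle queues have index $\min(x_k,3L)$. The root is open if all $x_k\le2L$.

2. **Probe $(\zeta,n)$ for queue $k_0$.** Put $r_0=\rho_{n-1}+2a_{n-1}$, $w=r_0^{0.4}$ and $x_s=q_s-(\zeta-\frac34)w-r_0^{0.38}$. Let $q^\circ$ be the point with $x=0$ and root $r_0$.
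   - The *pocket* is the set where
$$-2L\le x_s\le \tfrac w2-H,\qquad x_k\le nw\ \text{ for middle }k,\qquad -n^2(w-x_s)\le r-r_0\le n^2w.$$
   There we take a tree step with the root open. Queue $k_0$ has index $\min(x_{k_0},-L/2)$, and the other non-root queues have index $x_k$.
   - The *wall* is the set where
$$\tfrac w2<x_s\le\tfrac w2+H,\qquad \sum_{k\ne s}c_k(q_k-q_k^\circ)+c_s\tfrac w2\ge-\tfrac wn .$$
   There all servers serve $s$.
   - Elsewhere in the probe, all servers idle.

3. **Left of the strip.** All servers idle.

4. **Right of the strip.** Let $R_\beta$ be the value of $\rho$ at the first level of block $\beta$. Take the largest $\beta$ with
$$q_{k(\beta)}+\beta\sum_{k\ne k(\beta)}q_k\ge R_\beta .\tag{2}$$
All servers serve $k(\beta)$, except that they idle if $k(\beta)\ne s$ and $q_{k(\beta)}\le|q|^{0.405}$.

The track of an ordinary cell meets its boundary near $v=n\pm\frac34$, on the sides crossed by the arrows. Its two ends are thus at $r\approx\rho_{n-1}-2a_{n-1}$ and $r\approx\rho_n+2a_n$. Consecutive tracks overlap in $r$, which lets the state record the direction from which it came.

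## 4. Optimality of the Lane Rule—Pooled Systems.

The lane rule depends only on $U$, $K$ and $c$.

**Theorem 4.1.** *Let $\lambda^*$ be pooled for $\mu$. The lane rule is stable for all $\lambda\in\mathscr C(\mu)$ near $\lambda^*$. As $\lambda\to\lambda^*$ within $\mathscr C(\mu)$, its cost $J$ satisfies*
$$\lim\varepsilon J=\lim\varepsilon J^*=\kappa\sigma^2/2 .$$
*In particular, $J/J^*\to1$.*

The cheapest queue need not be unique. Stability follows from Section 2.2 and the next proposition.

**Proposition 4.2.** *The lane rule is stable whenever $\lambda\in\mathscr C(\mu)$ and no spanning tree is critical.*

For each $\mu$, the excluded arrival rates lie in finitely many hyperplanes. We make no claim about them.

Call a lane *optimal* if its label is $F^*$ and its root is cheapest. Call a state *lossless* if it is on the track of an ordinary cell labelled $F^*$ and $\|x\|<L$. Call it *lossy* otherwise. In large lossless states, $I=0$.

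By (1), waste at queue size $R$ is harmless if its stationary probability is well below $1/R$. Under $F^*$ the workload moves diffusively, so tests occur only about once in $R^2$ slots. This makes learning cheap enough.

**Lemma 4.3.** *There is $N_0$ such that the following holds for all $N\ge N_0$ and all $\lambda\in\mathscr C(\mu)$ near $\lambda^*$. With $R=\rho_N$ and $S_N=\{\rho_{N-1}<|q|\le\rho_N\}$,*
$$\pi(S_N\cap\text{lossy})\le R^{-1.05},\tag{3}$$
$$\pi(S_N\cap\text{lossless in a non-optimal lane})\le R^{-1.5}+R^{-0.15}\,\mathbb 1\{\varepsilon\le R^{-0.9}\}.\tag{4}$$

Both results are proved in Appendix C.

*Proof of Theorem 4.1.* By (3) and $\mathbb EI=\varepsilon$, for each $N\ge N_0$,
$$\mathbb E[WI]\le C\rho_N\varepsilon+C\sum_{n>N}\rho_n^{-0.05}.$$
Let $\varepsilon\to0$ and then $N\to\infty$. By (1), $\varepsilon\mathbb EW\to\sigma^2/2$.

The difference $c\cdot q-\kappa y\cdot q$ is at most $C|q|$. In lossless states of optimal lanes it is at most $C|q|^{0.42}$, because the root contributes nothing. Hence (3) and (4) give
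$$J-\kappa\,\mathbb EW\le C+C(\mathbb E|Q|)^{0.42}+C\sum_{\rho_n\le\varepsilon^{-1/0.9}}\rho_n^{0.85}=o(1/\varepsilon).$$
Lemma 2.2 and $J^*\le J$ complete the proof. ∎

## 5. The Cost of Having No Memory—Unpooled Systems.

Let $U=K=2$ and $\lambda_1=\lambda_2=\frac12-\varepsilon$. In system 1, $\mu_{11}=\mu_{22}=\frac12$. In system 2, $\mu_{12}=\mu_{21}=\frac12$. All other rates are zero.

In either system it is optimal always to use the two working links. This gives the same stationary law $\pi_0$ in both, and $J^*=\Theta(1/\varepsilon)$. A scheduler with memory identifies the system at its first successful service.

**Theorem 5.1.** *There is $\gamma=\gamma(c)>0$ such that, for all small $\varepsilon$, every Markov rule that is stable in both systems costs at least $(1+\gamma)J^*$ in one of them. The rule may be randomized and may depend on $\varepsilon$.*

*Proof.* Let $\pi_1,\pi_2$ be the stationary laws. Let $f(q)$ be the probability that the rule uses both links $(1,1)$ and $(2,2)$ at $q$, with $f=0$ outside the orthant. By flow balance, each system uses both of its working links with stationary probability at least $1-4\varepsilon$. Hence $\pi_1f-\pi_2f\ge1-8\varepsilon$.

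When both working links are used, either system takes a step of the same random walk on $\mathbb Z^2$. Call its kernel $P$. The arrival counts are binomial, so $P^tf$ is Lipschitz with constant $C/\sqrt{t+1}$. Stationarity therefore gives
$$|\pi_bP^{t+1}f-\pi_bP^tf|\le C\varepsilon/\sqrt{t+1},\qquad b=1,2.$$
Sum up to $T=\lfloor\theta/\varepsilon^2\rfloor$, with $\theta$ a small constant. Then $\pi_1P^Tf-\pi_2P^Tf\ge\frac12$, and $P^Tf$ is $C'\varepsilon$-Lipschitz.

Coupling arrivals and service outcomes shows that each $\pi_b$ dominates $\pi_0$ coordinatewise. Thus
$$\tfrac12\le C'\varepsilon\sum_{b=1,2}\big(\mathbb E_{\pi_b}|Q|-\mathbb E_{\pi_0}|Q|\big).$$
One of the two systems therefore has excess cost at least a constant times $1/\varepsilon$. ∎

## Appendix A. Drift Estimates.

The appendices treat two regimes together.

- In regime I, $\lambda\in\mathscr C(\mu)$ is fixed and no spanning tree is critical.
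- In regime II, $\lambda\in\mathscr C(\mu)$ ranges over a small neighbourhood of a pooled $\lambda^*$.

The positive constants $C$ and $\eta$ may change from line to line. In regime II they are uniform in $\lambda$. When discussing a large level $n$, we write
$$R=\rho_n,\qquad \Lambda=R^{0.002},\qquad \Gamma=R^{0.42}.$$
Since $\log\rho_n\asymp n\log n$, we have $\rho_{n\pm O(1)}=R^{1+o(1)}$. The levels corresponding to $r$ and to $|q|$ differ by at most six.

Let $D$ denote one-step drift and $\nu_k$ the current service rate of queue $k$. All test functions below are Lipschitz, uniformly in $n$. The threshold of the register has slope $R^{-0.35+o(1)}$ in $r$, so $Dx_k=\lambda_k-\nu_k+o(1)$. Hence, for bounded $g$ with Lipschitz constant $1/\ell$,
$$D\!\int_0^{x_k}\!g=g(x_k)(\lambda_k-\nu_k)+O(1/\ell)+o(1).$$

Write $[t]_a^b$ for $t$ truncated to $[a,b]$. Define $h$ by $h(0)=0$ and $h'(t)=[t/L+1]_{-1}^0+[t/L-3]_0^1$. In an ordinary cell with label $F$, the register is unserved when $x_s\le-L$. It receives all its neighbours in $F$ when $x_s>3L$. So if these neighbours have total rate above $\lambda_s$, then
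$$Dh(x_s)\le-\eta|h'(x_s)|+o(1).\tag{5}$$
This holds for underloaded $F$. It holds uniformly for $F^*$, in which $s$ shares a server with another queue.

**Lemma A.1.** *Let $F$ be overloaded. In an ordinary cell there is a function $G$ with $|G-q_i|\le C\Gamma$, and with $DG\ge\eta$ whenever all middle queues have $x_k\ge-2L$. In a pocket, some linear function has drift at least $\eta$.*

*Proof.* Strict separation gives a positive probability vector $y'$ with $y'\cdot(\lambda-\nu)\ge\eta$ for all schedules on $F$. This settles the pocket.

Put $X=\sum_{k\ne i}y_k'x_k$, and define $\psi$ by $\psi(0)=0$ and $\psi'(t)=[4-t/L]_0^1$. The function $G=q_i+\psi(X)/y_i'$ satisfies
$$y_i'\,DG=\psi'(X)\,y'\cdot(\lambda-\nu)+(1-\psi'(X))\,y_i'(\lambda_i-\nu_i)+o(1).$$
If $\psi'(X)<1$, the root is unserved. Links outside $F$ are used only when $x_s>H$, and then $X\ge y_s'H-2L>4L$, so $\psi'(X)=0$. ∎

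**Lemma A.2.** *In regime I, let $F$ be an underloaded tree. In an ordinary cell there is a function $\Phi$ with $\eta q_i\le\Phi\le C|q|$ and $D\Phi\le-\eta$. In a pocket, some function has drift at most $-\eta$.*

*Proof.* Choose $\xi$ on $F$ with $\nu_k(\xi)\ge\lambda_k+2\delta$ for all $k$. As $F$ is a tree, there are positive $y',z'$ with $y_k'(\mu_{kj}+\delta/K)=z_j'$ on $F$.

Let $g\ge0$ be nondecreasing, and let $g_k$ be its value at the index of queue $k$. Suppose that $g_k=0$ for every queue that is not open. A tree step then gives
$$\sum_ky_k'g_k(\nu_k+\delta)\ge\sum_jz_j'\max_{k:(k,j)\in F}g_k\ge\sum_ky_k'g_k(\lambda_k+2\delta).\tag{6}$$

Put $V_1=\sum_{k\ne i}y_k'\int_0^{x_k}[t/L]_0^1\,dt+B_1h(x_s)$, with $B_1$ a large constant. By (5) and (6), $DV_1\le o(1)$ throughout the cell. Moreover, $DV_1\le-\eta$ off the track and whenever the root is not open.

Put $\Phi_0=y_i'q_i+\sum_{k\ne i}y_k'\int_{-L}^{x_k}[2+2t/L]_0^1\,dt$. By (6), $D\Phi_0\le-\eta$ at every tree step with the root open, including those in a pocket. Take $\Phi=\Phi_0+B_2V_1$ with $B_2$ large. ∎

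**Lemma A.3.** *In regime II, let the label be $F^*$.*

*(a) In an ordinary cell there is a function $V$ with $\eta\|x\|-C\le V\le C\|x\|$, and with $DV\le-\eta$ whenever $\|x\|\ge C$.*

*(b) In a pocket the same holds with $\|x\|$ replaced by the largest distance of an index from $[-L/2,0]$. Some other function has drift at most $-\eta$ throughout the pocket.*

*Proof.* Let $g$ be nondecreasing with $g(0)=0$, and define $g_k$ as above. A server that idles in a tree step has selected a queue with $g_k\le0$. Therefore
$$\sum_ky_kg_k(\lambda_k^*-\nu_k)\le-\sum_{k,j}z_j\xi^*_{kj}\Big(\max_{k':(k',j)\in F^*}g_{k'}-g_k\Big)\le-\eta\max_k|g_k|.\tag{7}$$
The last step uses that $F^*$ is connected and that $g_i=0$.

Let $V_g=\sum_{k\ne i}y_k\int_0^{x_k}g_k$, where $g_k$ is regarded as a function of $x_k$. Let $\ell$ and $B$ be large constants. For (a), take $V_g+Bh(x_s)$ with $g(t)=[t/\ell]_{-1}^1$.

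For the first claim in (b), take $V_g$ with $g(t)=[t/\ell]_0^1+[(t+L/2)/\ell]_{-1}^0$. For the second, take $g(t)=[2t/L]_{-1}^0$, for which $g_{k_0}=-1$. Replacing $\lambda^*$ by $\lambda$ changes each drift by $O(|\lambda-\lambda^*|)$. ∎

## Appendix B. Sample Paths.

### B.1. A regularity event.

Fix $\delta>0$ with $2\delta<\lambda_k$ and $2\delta<\sum_j\mu_{kj}-\lambda_k$ for all $k$. Call a time $t$ *straight* if, for every $b\ge1$ within the time horizon:

- each queue that is unserved throughout $[t,t+b)$ gains at least $\delta b$ jobs;
- each queue that receives all servers throughout $[t,t+b)$ loses at least $\delta b$ jobs.

Let $\Omega_n$ be the event that the following hold up to time $R^5$.

1. For each test function used at level $n$, its martingale part changes by at most $\Lambda\sqrt b$ over any $b$ consecutive steps.
2. For each set of states used in the proof of Lemma B.1, any $\Lambda^3$ consecutive visits include a straight one.
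3. In regime II, the martingale part of $W$ falls by at least $R^{1.001}$ within every interval of length $R^{2.01}$.

Then $\mathbb P(\Omega_n^c)\le\exp(-R^{0.001})$ for large $n$, from any initial state. Item 1 is Azuma's inequality with a union bound.

For item 2, a random walk with positive drift stays nonnegative with positive probability. So, given the past, a visit is straight for $b\le C\Lambda^2$ with probability bounded below, and item 1 covers larger $b$. Among $\Lambda^3$ visits there are $\Lambda/C$ such attempts on disjoint time intervals.

For item 3, the increments are bounded and their conditional variance is bounded below. By optional stopping, each subinterval of length $CR^{2.002}$ contains the required fall with conditional probability at least $1/4$.

We work on these events for all relevant levels. Item 1 has a consequence that we use throughout. If $Df\le-\eta$ at all but $b$ steps of $[t_1,t_2)$, then
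$$f(Q(t_2))-f(Q(t_1))\le-\tfrac\eta2(t_2-t_1)+C(b+\Lambda^2).\tag{8}$$
When the drift is negative only above some value of $f$, we apply (8) from the last time $f$ was below that value.

### B.2. The process follows the arrows.

A queue other than the shortest is served only if it exceeds $|q|^{0.405}$. So the second smallest coordinate has positive drift when it is more than $K+1$ below that value. After at most $\Gamma$ steps it exceeds $\frac12|Q|^{0.405}$, and it continues to do so. From then on, the identity of the register cannot change inside a strip. We assume that this time has passed.

**Lemma B.1.**

*(a) From any state, the process reaches an ordinary track within $C|Q|$ steps, while $|Q|$ changes by at most a bounded factor.*

*(b) It then makes a* ride*, during which $|x_s|\le2H$ and all but $2\Lambda^3$ steps are in the cell. A ride can end only with $r$ within $R^{0.38}$ of an end of the track. It is followed by a* transfer *along the corresponding arrow.*

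*(c) A transfer to an ordinary cell reaches its track in $R^{0.4+o(1)}$ steps. A transfer through a gate of block $\beta$ ends in lane $m+1$ of strip $k(\beta)$, with the bounds in (a).*

*(d) A transfer into a probe at level $n$ takes at most $R^{0.76}$ steps. Either it* passes *to the next cell $\mathsf A$ of the same lane, or it* fails *and ends at height $n-\frac14+o(1)$ in cell $\mathsf B$ or $\mathsf C$ of the next lane to the right.*

*Proof.* **Pushes.** Call a state a *push state* if it is off the track of an ordinary cell, left of a strip, or in a probe outside its pocket and wall. Consider a straight visit to such a state. While the action is unchanged, $b$ steps move $u$ by at least $bR^{-0.4-o(1)}$ and move $v$ by at most $bR^{-0.75+o(1)}$.

The cells are bounded by level lines of $u+v$ and $u-v$. Both functions stay beyond their initial values in the direction of the push, so the path cannot leave its cell backwards. In an ordinary cell it either meets the track, or passes beyond an end of the track through the side crossed by that arrow. In the second case it is within $\frac14+o(1)$ of the mid-height of the next diamond. An ordinary cell there pushes it in the same direction until it meets the track.

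No arrow points out of the left of a strip, or into a probe from the right. So pushes from those regions also continue. Every such run therefore reaches a track, pocket, wall or gate in $R^{0.4+o(1)}$ steps.

**Rides.** As long as $|x_s|\le2H$, the process can step out of the cell only near an end of the track. There the neighbouring diamond pushes it away. End the ride at the first straight visit to one of these two neighbouring regions. At most $2\Lambda^3$ earlier steps lie in them.

Inside the cell, $|x_s|$ has negative drift when it exceeds $H$. So (8) gives $|x_s|\le H+C\Lambda^3$, by induction on time. A horizontal error of $2H$ shifts the exit value of $r$ by $R^{0.37+o(1)}$. This proves (b) and the first part of (c).

**Probes.** The process cannot leave a pocket to the left, since the register is not served there. If it leaves through an upper bound on $x_k$ or on $r$, it cannot return during this passage. Indeed, idling decreases nothing, and the wall cannot lower $x_s$ below $w/2-K$. After a straight visit below the slanted side it cannot return either, because that side has slope $n^2$.

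Hence at most $\Lambda^3$ steps between the first and last pocket visits are outside the pocket. The pocket has diameter at most $\Gamma$. Lemmas A.1–A.3 and (8) show that it is left for good within $C\Gamma$ steps. Crossing it changes $v$ by $o(1)$.

The process then idles to the right. If it gets past the wall, it continues into the next lane. Otherwise the register is held near the left face of the wall, while the root is unserved. The wall has $u=\zeta-\frac14+o(1)$, so after $R^{0.75+o(1)}$ steps the process reaches the upper left side of the probe. It leaves there as in a ride. This proves (d). The same argument leads from any state of a probe to an ordinary track.

**Right of the strips.** Among states whose size is within a bounded factor of the current one, (2) selects at most two values of $\beta$. Near a gate it selects only the block of that gate.

After a straight visit to the region of the larger value, all queues other than $k(\beta)$ grow linearly. The left side of (2) then stays above its initial value, because $\beta\delta>K$. As with pushes, the process does not enter any strip $s\ne k(\beta)$. Once the other queues exceed $|Q|^{0.405}$, queue $k(\beta)$ is always served. Within $C|Q|$ steps the process enters strip $k(\beta)$ from the right, away from its gates, and meets a track of lane $m+1$. This proves the rest of (c).

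Before the first straight visit to that region or to a push state, at most $2\Lambda^3$ steps are spent in those two sets. Until a track or probe is reached, all other steps lie in the region of the smaller value. They drain its target, so there are at most $C|Q|$ of them. In each phase some queue grows linearly, so $|Q|$ changes by a bounded factor. This proves (a). ∎

**Start-up.** In a strip, the root is served only when $|Q|\le2Q_i$, and otherwise it grows linearly. So after $\eta|Q|$ steps in one strip,
$$|Q|\le CQ_i\quad\text{and}\quad r=Q_i\tag{9}$$
for the rest of that stay. If a gate is passed earlier, the next stay begins far from any gate and is long enough.

A full ride up to a gate leaves all non-register queues of order $|Q|$. The transfer then lasts at least $\eta|Q|$ steps, during which the new root is unserved. So (9) also holds on arrival.

An *episode* is a ride with its transfer. The *start-up* consists of the steps needed to obtain (9), followed by three further episodes. It spans $O(1)$ levels. After it, the arrows give two facts.

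- Every ride, except the first after a gate, starts at least $a_{n-1}$ above the lower end of its track. Every ride, except the first in a lane, starts at least $a_{n-1}$ below the upper end.
- In lanes $1,\dots,m$, cell $\mathsf A$ is entered only from below, and $\mathsf T$ is entered only from $\mathsf A$.

### B.3. Outcomes of rides and tests.

All statements in this subsection concern times after the start-up. The bounds on the durations of single rides hold as soon as (9) does.

**Lemma B.2.** *A ride with an overloaded label lasts at most $R^{1+o(1)}$ steps. It ends upward unless it is the first after a gate.*

*Proof.* After $\Gamma$ steps, all middle queues have $x_k\ge-2L$. Lemma A.1 and (8) show that the root gains at least $\eta t-C\Gamma$ in the first $t$ steps. Finally, $\Gamma=o(a_{n-1})$. ∎

In regime II, an *ascent* is a ride in a cell $\mathsf A$ labelled $F^*$ that ends upward. Call a ride labelled $F^*$ *clean* unless it is one of the first three in its lane or the first after a probe.

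**Lemma B.3.** *The following hold in a lane labelled $F^*$.*

*(a) An ascent lasts at least $R^{1.99}$ steps and ends with $\|x\|<L$. It can occur only if $\varepsilon\le R^{-0.99}$.*

*(b) A clean ride has at most $C\Gamma$ lossy steps. If it ends upward, it lasts at least $R^{1.49}$ steps.*

*(c) A ride in a trial cell $\mathsf T$ ends upward only on an event of conditional probability at most $R^{-0.24}$.*

*(d) Let $[t_1,t_2]$ be spent in the lane, within $O(1)$ levels and without a probe. Then $t_2-t_1\le R^{2.01}$, and the interval has at most $C|Q(t_1)|+R^{0.96}$ lossy steps.*

*Proof.* By Lemma A.3(a) and (8), for times $t_1\le t$ in a ride,
$$\|x(t)\|\le C\|x(t_1)\|+L,\qquad \|x(t)\|<L\ \text{ once }\ t-t_1\ge C\|x(t_1)\|.\tag{10}$$
The drift of $W$ is $-\varepsilon$ in lossless states and is bounded elsewhere.

(a) By (9) and (10), an ascent has at most $C\rho_{n-1}=o(R)$ lossy steps, while $W$ gains at least $\eta R$. Its length $t$ therefore satisfies $\eta R/2\le\Lambda\sqrt t-\varepsilon t$. This gives both bounds, and then (10) gives $\|x\|<L$.

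(b) In a ride that ends downward, the root is served at least $\eta a_{n-1}$ steps before the end. At that time $\|x\|\le\Gamma$, so the ride ends with $\|x\|<L$. The same is true of an ascent, and of any ride that starts with $\|x\|\le\Gamma$ and is not the first in its lane. After such a ride, an ordinary transfer leaves $\|x\|\le\Gamma$.

One of the first three rides in a lane ends downward or is an ascent. So does the ride after a passed probe. Hence clean rides start with $\|x\|\le\Gamma$, and (10) bounds their lossy steps. An upward exit requires $\eta a_{n-1}\le\Lambda\sqrt t+C\Gamma$.

(c) The trial follows an ascent, so it starts with $\|x\|\le\Gamma$, at distance $O(a_{n-1})$ from its lower end. To end upward, the martingale part of $W$ must rise by $\eta R$ before falling by $Ca_{n-1}$. Optional stopping bounds the probability of this by $CR^{-1/4}$.

(d) Consider the first $R^{2.01}$ steps of the interval. The numbers of upward and downward rides differ by $O(1)$, so (b) allows at most $R^{0.53}$ rides. With (10), this gives the bound on lossy steps. Since $0\le W\le R^{1+o(1)}$, the martingale part of $W$ cannot fall by $R^{1.001}$ during this time. Item 3 of $\Omega_n$ now bounds the length. ∎

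**Lemma B.4.** *In a lane labelled $F^*$, a probe passes if the root $i$ is cheapest. It fails if $c_{k_0}/y_{k_0}<c_i/y_i$.*

*Proof.* The probe follows an ascent. Hence $\varepsilon\le R^{-0.99}$, and the pocket is entered at $q^\circ+O(R^{0.39})$. Note that $R^{0.39}=o(w/n)$. The process reaches $x_s=w/2$ within $C\Gamma$ steps. During this time
$$W\ge y\cdot q^\circ-o(w/n),\qquad x_k\ge-o(w/n)\quad(k\ne i).$$
We use the identity
$$c\cdot(Q-q^\circ)=\frac{c_i}{y_i}\,(W-y\cdot q^\circ)+\sum_{k\ne i}\Big(c_k-\frac{c_i}{y_i}y_k\Big)x_k.\tag{11}$$

If $i$ is cheapest, all coefficients in the sum are nonnegative, so (11) is at least $-o(w/n)$. The cost condition of the wall therefore holds on arrival. It continues to hold, since no queue other than $s$ is served. By (8), the register does not cross the thickness $H$ of the wall, and the probe passes.

Suppose instead that $c_{k_0}/y_{k_0}<c_i/y_i$. By Lemma A.3(b), all indices lie in $(-L,L)$ after $O(R^{0.39})$ steps in the pocket, and from then on $I=0$. Thus $W-y\cdot q^\circ$ and all $x_k$ with $k\ne k_0$ remain $o(w/n)$. The root moves by $O(nw)$, so it meets neither constraint on $r$. The pocket is therefore left when $x_{k_0}$ reaches its upper bound.

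If $k_0=s$, then (11) is at most $-\eta w$ at that time, and $O(H)$ further steps take $x_s$ beyond $w/2+H$. If $k_0\ne s$, then (11) is at most $-\eta nw$, and $O(w)$ further steps do so. In both cases the process misses the wall. ∎

**Lemma B.5.** *Call a lane* good *according to any one of the following conventions: it is underloaded (regime I), it is labelled $F^*$ (regime II), or it is optimal (regime II). There is a constant $M_1$ such that the process cannot climb $M_1$ levels without visiting a good lane.*

*Proof.* In regime I, an underloaded tree exists. Take an allocation of minimal support with $\nu(\xi)>\lambda$, and suppose that its support contains a cycle. Counting equations gives a nonzero perturbation on the cycle that preserves all rates and all server loads but one. Choose its sign so that this load does not increase, and follow it until an entry vanishes. This contradicts minimality. So the support is a forest, which we extend to a spanning tree.

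Let $M_1$ be the number of levels in $U+1$ blocks. Such a climb crosses a whole block $\beta$ for which strip $k(\beta)$ has a good lane. Every lane of that strip is good or overloaded. Consider a crossing that stays within the block, and suppose that it avoids good lanes.

In the first part of the block, the lane number never decreases. A path that climbs $U+2$ periods in one lane meets a trial and a probe for each non-root queue. By Lemmas B.2 and B.4, one of these moves it out of any lane $l\le m$ that is not good. By the choice of $M$, the process is in lane $m+1$ before the last trial of this part. After that trial it is in lane $m+1$ of strip $k(\beta)$, having used the gate if necessary.

This strip has no gate in the block. By Lemma B.2 the process keeps climbing, and in the second part it moves one lane to the left at least every three periods. It therefore visits every lane, a contradiction. ∎

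Together with Lemma B.2, this shows that only $O(1)$ consecutive episodes can have overloaded labels.

## Appendix C. Proofs of Proposition 4.2 and Lemma 4.3.

*Proof of Proposition 4.2.* Start from a large state $q$ with $\rho_{n-1}<|q|\le\rho_n=R$, and work on the regularity events of the nearby levels. By Lemmas A.2, B.1 and B.2, each episode lasts at most $R^{1+o(1)}$ steps. After the start-up and $O(1)$ further episodes, the process is in an underloaded lane, in cell $\mathsf A$, $\mathsf B$ or $\mathsf C$.

A ride in its cell $\mathsf A$ at level $n'$ starts with $\Phi\le C\rho_{n'-1}=o(\rho_{n'})$. By (8), it cannot end upward. So the process never reaches $\mathsf T$ and never leaves the lane.

During rides, $\Phi$ decreases linearly. Each transfer, including the change of thresholds, increases it by at most $C\Gamma$. Rides after the first last at least $R^{0.74}$ steps. Hence $\Phi$ decreases linearly overall, and by (9), $|Q|\le|q|/2$ within $R^{1+o(1)}$ steps.

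Let $\tau$ be this hitting time, truncated at $|q|^2$. The exceptional probability is smaller than any power of $|q|$. So outside a finite set,
$$\mathbb E_q|Q(\tau)|^5+\mathbb E_q\sum_{t<\tau}|Q(t)|\le\tfrac1{32}|q|^5+C|q|^4\le|q|^5 .$$
Iterate this inequality, as in state-dependent drift arguments [13]. From every state, the expected sum of $|Q(t)|$ before reaching the finite set is finite. Every state $q$ leads to every $q'\ge q$, because $\lambda_k\in(0,1)$ and $\mu_{kj}<1$. So there is only one closed class, and the rule is stable. ∎

*Proof of Lemma 4.3.* Run the stationary process for $T=R^4$ steps, where $R=\rho_N$. We bound the expected numbers of visits to the two sets. Work on $\bigcap_{n\ge N-4M_1}\Omega_n$, whose complement has negligible probability.

Let $\mathcal B$ be the band of levels within $M_1$ of $N$. Whenever the process returns from lower levels, a new start-up takes place and ends below level $N-3M_1$. Only the start-up at time zero can meet $\mathcal B$, and in that case it lasts at most $R^{2.02}$ steps.

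**Step 1: Optimal lanes are rarely left.** By Lemma B.3(a), there are at most $TR^{-1.98}$ ascents above level $N-3M_1$. There are none if $\varepsilon>R^{-0.9}$. By Lemma B.4, an optimal lane can be left only through a trial that ends upward. Every trial follows an ascent.

Call a maximal interval outside the optimal lanes an *excursion*. By Lemma B.5, an excursion that meets $\mathcal B$ begins at level at least $N-2M_1$. Lemma B.3(c) therefore bounds the expected number of such excursions by
$$Z=C+TR^{-2.2}\,\mathbb 1\{\varepsilon\le R^{-0.9}\}.$$

**Step 2: Excursions leave the band quickly.** Follow an excursion from its first visit to $\mathcal B$ until it ends or falls $M_1$ levels below $\mathcal B$. By Lemma B.5, this portion stays within $O(1)$ levels of $N$ and contains all its visits to $\mathcal B$. Cut it into *stages* at the ends of ascents.

A stage consists of at most one test, $O(1)$ overloaded episodes, and an interval in one lane labelled $F^*$ with no test. By Lemmas B.1, B.2 and B.3(d), it lasts at most $R^{2.02}$ steps.

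Consider a stage other than the first, and an even level $n$. At the first entry in this stage to a cell $\mathsf A$ labelled $F^*$ at level $n$, we have $W\le C\rho_{n-1}$. By Lemma B.3(d), the rest of the stage has at most $C\rho_{n-1}$ lossy steps. An ascent at level $n$ thus requires the martingale part of $W$ to rise by $\eta\rho_n$ before falling by $C\rho_{n-1}$. This has conditional probability at most $C/n$.

Summing over $O(1)$ levels, another stage follows with probability at most $\frac12$. The expected total number of stages is therefore $O(Z)$, and their expected total length is $O(ZR^{2.02})$. Dividing by $T$ proves (4).

**Step 3: Counting lossy steps.** Apart from the start-up, lossy steps in $S_N$ are of three kinds.

- Some belong to overloaded episodes, or to the first three episodes in a lane labelled $F^*$. There are $O(1)$ such episodes per stage, each with at most $R^{1+o(1)}$ lossy steps. Their expected total is at most $ZR^{1+o(1)}\le TR^{-1.19}$.

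- Some belong to a probe in a lane labelled $F^*$, or to the episode after a passed probe. By Lemma B.1(d) and (10), there are at most $R^{0.77}$ of these per ascent. Their total is at most $TR^{-1.21}$.

- The rest belong to clean rides and their ordinary transfers, with at most $R^{0.42+o(1)}$ each. Between two rides at the same level, some ride within $O(1)$ levels of it ends upward. Upward clean rides number at most $TR^{-1.48}$, by Lemma B.3(b). Other upward rides number $O(Z+TR^{-1.98})$ in expectation. The expected total is thus at most $TR^{-1.06+o(1)}$.

Adding these and dividing by $T$ proves (3). ∎
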